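# Global Optimality of Batch Gradient Algorithm for Fully Connected Sigma-Pi-Sigma Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** A fully connected product layer is shown to remove all spurious local minima from the error function of a sigmoid network. Consider a Σ-Π-Σ network with $N$ hidden summation nodes, trained on $J\le 2^N-N+1$ samples of any dimension. For almost every training set, every stationary point either has zero error or has a direction of negative curvature. Consequently, from almost every initial weight vector, a bounded run of the batch gradient algorithm with a small learning rate converges geometrically to an exact fit. Thus $\lceil\log_2J\rceil+1$ summation nodes suffice, whereas ordinary networks with one hidden layer have spurious local minima at arbitrarily large width. For scalar inputs, no biases and $N\ge8$, the threshold is exact: generically there are no spurious minima up to $J=2^N$, and they occur on an open set of data at $J=2^N+1$. The proof combines subset sums with the Ax–Schanuel theorem.

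**Keywords** Global optimality · Sigma-Pi-Sigma neural networks · Batch gradient algorithm · Local minima · Strict saddles · Ax–Schanuel theorem

**Mathematics Subject Classification (2020)** 68T07 · 90C26 · 12H05

## 1 Introduction

Sigma-Pi networks are used because their product nodes increase the mapping capability of a feed-forward network. Zhang, Wu and Xiong [1] proved that the batch gradient algorithm for a Σ-Π-Σ network converges to a stationary point, provided that the learning rate is small and the weights stay in a bounded set containing finitely many stationary points. The goal of learning stated in [1], however, is a global minimizer. In this paper we show that a full product layer generically forces the limit to be one.

This is a point at which Σ-Π-Σ networks differ from ordinary (Σ-Σ) networks. Splitting a hidden node of a Σ-Σ network can produce local minima of wider networks [2,3]. Yu and Chen [4] asserted that $J$ hidden sigmoid nodes exclude spurious (that is, non-global) local minima on $J$ samples. Ding, Li and Sun [5] disproved this, for all widths $N\ge J$ and on a set of targets of positive measure. They left open which conditions, for example randomly perturbed targets in another architecture, would exclude such minima.

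The closest positive results are of three kinds. Some require linearly independent inputs or a nondegeneracy condition at the stationary point [6], or exclude a null set of weights which may contain the limits of the algorithm [7]. Some exclude spurious valleys but allow spurious local minima [8]. Others concern different models: quadratic activations [9], piecewise linear activations with multiplicative noise [10], a penalized exponential node [11], or minimum-norm points of multilinear tree networks [12].

Our result concerns the network, error function and algorithm of [1], with the logistic activation. It covers all stationary points, has no penalty term, and allows any input dimension. For fixed input dimension, the admissible number of samples is asymptotic to the number of weights. We know of no earlier result of this kind for sigmoid networks with a trainable hidden layer.

Excluding second-order stationary points for generic data by counting dimensions is an idea from low-rank semidefinite programming [13]. Here the equations involve both the inputs and their exponentials, and we count transcendence degrees instead, using Ax's theorem [14]. The passage from negative curvature to convergence follows [15,16].

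The remaining sections are arranged as follows. Section 2 describes the network and the algorithm. Section 3 states the results and their limitations. The proofs are collected in an appendix, Sect. 4.

## 2 Sigma-Pi-Sigma Neural Networks

### 2.1 Fully Connected Σ-Π-Σ Neural Networks

Let $g(s)=1/(1+e^{-s})$ and $[N]=\{1,\dots,N\}$. For an input $\xi\in\mathbb R^M$, the first summation layer computes

$$\zeta_n=g(w_n\cdot\xi+b_n),\qquad n\in[N].$$

We treat two versions together. In the network *without biases*, which is that of [1], all $b_n$ are fixed at $0$. In the network *with biases*, they are trained.

The product layer is fully connected: it has one node for each of the $Q=2^N$ subsets of $[N]$. The network output is $g(u)$, where

$$u=\sum_{S\subseteq[N]}w_{0,S}\,\tau_S,\qquad \tau_S=\prod_{n\in S}\zeta_n,\qquad \tau_\varnothing=1.$$

We write $w_0=(w_{0,S})\in\mathbb R^Q$, and $W$ for the vector of all trainable weights.

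### 2.2 Batch Gradient Learning Algorithm

A training set is a point $t=(\xi^j,O^j)_{j=1}^J$ of $(\mathbb R^M\times(0,1))^J$. "Almost every" and "null" refer to Lebesgue measure. Let $u_j$ be the value of $u$ at $\xi^j$. The error function and its gradient in $W$ are

$$E(W)=\frac12\sum_{j=1}^J\big(g(u_j)-O^j\big)^2,\qquad \nabla E=\sum_{j=1}^Jr_j\nabla u_j,$$

where

$$r_j=g'(u_j)\big(g(u_j)-O^j\big).\tag{1}$$

With a learning rate $\eta>0$, the algorithm is

$$W^{k+1}=W^k-\eta\nabla E(W^k),\qquad k=0,1,2,\dots\tag{2}$$

**Definition 1** A weight vector $W$ is a *bad point* if $E(W)>0$, $\nabla E(W)=0$, and $\nabla^2E(W)$ is positive semidefinite.

Every local minimum with positive error is a bad point.

### 2.3 Exponential Form

Put $w_S=\sum_{n\in S}w_n$, $\kappa_n=e^{b_n}$ and

$$a_S=\Big(\prod_{n\in S}\kappa_n\Big)\sum_{T\subseteq S}w_{0,T}.$$

Bringing the products $\tau_S$ to a common denominator gives

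$$u=\frac{p_a(\xi)}{P(\xi)},\qquad p_a(\xi)=\sum_{S\subseteq[N]}a_Se^{w_S\cdot\xi},\qquad P(\xi)=\prod_{n=1}^N\big(1+\kappa_ne^{w_n\cdot\xi}\big).\tag{3}$$

Replacing $(w_0,b)$ by $(a,\kappa)$ is an analytic change of coordinates, so it preserves local minima and bad points. Without biases, all $\kappa_n$ equal $1$.

## 3 Main Results

We use the following assumptions.

(A1) $J\le2^N-N+1$; or $M=1$ and $J\le2^N$.

(A2) There is a constant $C_0$ with $\|w_0^k\|\le C_0$ for all $k$.

(A3) $\eta\le1/C_1$, where $C_1>0$ bounds $\|\nabla^2E\|$ on $\{W:\|w_0\|\le C_0\}$.

Assumption (A1) holds whenever $N\ge\lceil\log_2J\rceil+1$. Assumptions (A2) and (A3) correspond to those of [1]. The constant $C_1$ exists because $g$, $g'$ and $g''$ are bounded.

**Theorem 1** *Let (A1) hold for a fully connected Σ-Π-Σ network, with or without biases. Then for almost every training set:*

*(i) at every stationary point with $E>0$, the Hessian of $E$ has a negative eigenvalue;*

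*(ii) points with $E=0$ exist, and at each of them $\nabla u_1,\dots,\nabla u_J$ are linearly independent.*

*In particular, every local minimum of $E$ is global and fits all the samples exactly.*

**Theorem 2** *Fix a training set for which the conclusions of Theorem 1 hold, and fix any $\eta>0$. For almost every $W^0$, the sequence (2) has the following properties.*

*(i) If it converges, its limit has zero error.*

*(ii) If (A2) and (A3) hold and the sequence has a bounded subsequence, then there are $W^*$, $C>0$ and $\theta\in(0,1)$ such that*

$$E(W^*)=0,\qquad \|W^k-W^*\|+E(W^k)\le C\theta^k\quad\text{for all }k.$$

**Theorem 3** *Let $M=1$, $N\ge8$ and $J=2^N+1$, and consider the network without biases. On a nonempty open set of training sets, $E$ has both a zero and a local minimum with positive error.*

**Remark 1** The network has at most $2^N+N(M+1)$ weights. If $J$ exceeds this number, almost no training set can be fitted at all. Hence (A1) is asymptotically optimal for every fixed $M$.

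**Remark 2** Theorem 1(i) needs the exceptional set. If $J\ge M+2$, choose a small $\delta\ne0$ with $\sum_j\delta_j=0$ and $\sum_j\delta_j\xi^j=0$, and put $O^j=\frac12+\delta_j$. Then $W=0$ is a bad point.

**Remark 3** Theorem 1 also holds for $\tanh$, with targets in $(-1,1)$, since $\tanh s=2g(2s)-1$. It also holds for a linear output node, as used in [5]. Indeed, the proof only needs the output activation to be analytic with positive derivative, and the targets to lie in its range.

**Remark 4** As in [1], boundedness is a hypothesis, and nothing is claimed about runs with $\|W^k\|\to\infty$. Unlike [1], we do not assume finitely many stationary points. Sparse product layers are not covered. For $M\ge2$ we leave open whether Theorem 1 extends to $J\le2^N$.

## 4 Appendix

We begin with two general lemmas. Three further lemmas describe a family of bad points that persists under all small changes of the data. The theorems are then deduced.

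For an open ball $U\subset\mathbb R^m$, let $\mathcal M$ be the fraction field of the ring of real analytic functions on $U$. Transcendence degrees are over $\mathbb R$ unless stated otherwise.

**Lemma 1** *Let $z_1,\dots,z_\ell$ be analytic on $U$, with no nontrivial rational linear combination constant. Let $f_1,\dots,f_q$ be analytic functions whose Jacobian has rank $m$. Then*

$$\operatorname{trdeg}\mathbb R(z_1,\dots,z_\ell,e^{z_1},\dots,e^{z_\ell},f_1,\dots,f_q)\ge\ell+m.$$

*Proof* Ax's theorem [14, Theorem 3], applied to $\mathcal M$ with its partial derivatives, states that under this hypothesis on the $z_i$,

$$\operatorname{trdeg}\mathbb R(z_1,\dots,z_\ell,e^{z_1},\dots,e^{z_\ell})\ge\ell+\operatorname{rank}_{\mathcal M}(\partial z_i/\partial t_j).$$

Adjoin the $f_i$ one at a time. If $f_i$ is algebraic over the preceding field, differentiating its minimal polynomial shows that its gradient lies in the $\mathcal M$-span of the preceding gradients. So whenever the Jacobian rank increases, the transcendence degree increases too. The final rank is $m$. □

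**Lemma 2** *Let $w_1,\dots,w_N$ span a rational vector space of dimension $d$. Let $D$ be the number of distinct subset sums $w_S$, and $D_2$ the number of those attained by at least two subsets.*

*(a) At most $D-1$ of the $w_n$ are nonzero.*

*(b) If $D_2\le d$, then $D+D_2=2^N$ and $D_2\le N-1$.*

*Proof* If $A$ is finite and nonempty and $w\neq0$, then $A+w\not\subseteq A$. Thus each nonzero $w_n$ enlarges the set of subset sums of its predecessors. This gives (a).

Suppose three different subsets have the same sum $\sigma$. For each $n$, two of them both contain $n$ or both omit it. Removing $n$ from both, or adding it to both, shows that $\sigma+\varepsilon_nw_n$ is attained twice for some sign $\varepsilon_n$. Using $\sigma$ and $d$ linearly independent vectors $w_n$, we obtain $D_2\ge d+1$.

So if $D_2\le d$, no sum is attained three times, and $D+D_2=2^N$. If moreover $D_2\ge1$, the $w_n$ are linearly dependent, so $D_2\le d\le N-1$. □

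Now fix $M$, $N$ and one version of the network. Suppose that, for some number of samples, the training sets having a bad point do not form a null set. **In Lemmas 3–5, $J$ is the least such number.**

The pairs $(t,W)$ with $W$ bad for $t$ are described by finitely many analytic equations and inequalities. They therefore form a countable union of analytic submanifolds [17, Sect. 2]. By Sard's theorem, the projection to $t$ is a submersion at some point of one of these submanifolds. Hence there are an open ball $U$ of training sets and an analytic map

$$t\mapsto W(t),\qquad W(t)\text{ bad for every }t\in U.$$

We use the coordinates (3), write $H=\nabla^2E(W(t))$, and regard $u_j$, $r_j$, $w_n$, etc. as functions on $U$.

**Lemma 3** *After shrinking $U$, none of the functions $r_j$ and $u_j$ vanishes anywhere on $U$.*

*Proof* By analyticity, it suffices to show that none vanishes identically. Fix $j$ and put $v=\partial W/\partial O^j$.

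Suppose $r_j\equiv0$. Let $E'$ be the error on the other $J-1$ samples, and $H'$ its Hessian. Along $W(t)$ we have $E'=E>0$, $\nabla E'=0$ and $g(u_j)=O^j$. Differentiating the last two identities in $O^j$ gives

$$H'v=0,\qquad g'(u_j)\,\nabla u_j\cdot v=1.$$

Also $H=H'+g'(u_j)^2\nabla u_j\nabla u_j^T$. Given any vector $x$, choose $\lambda$ such that $x'=x-\lambda v$ is orthogonal to $\nabla u_j$. Then

$$x^TH'x=x'^TH'x'=x'^THx'\ge0.$$

Thus an open set of training sets with $J-1$ samples has bad points. This contradicts the minimality of $J$.

Suppose $u_j\equiv0$. Then $\nabla u_j\cdot v=0$, while differentiating $\nabla E=0$ in $O^j$ gives $Hv=g'(u_j)\nabla u_j$. So $v^THv=0$. Since $H$ is positive semidefinite, $Hv=0$, and hence $\nabla u_j=0$. But $\partial u_j/\partial a_\varnothing=1/P(\xi^j)\ne0$. □

Put $\rho_j=r_j/P(\xi^j)$. The equations $\partial E/\partial a_S=0$ read

$$\sum_{j=1}^J\rho_je^{w_S\cdot\xi^j}=0,\qquad S\subseteq[N].\tag{4}$$

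The next lemma differentiates with respect to the inputs, in the manner of the classical arguments of Bertini and Terracini. It uses the fact that the numerators in (3) form a space closed under differentiation in $\xi$.

**Lemma 4** *At every $t\in U$ the following hold.*

*(a) As $\sigma$ runs through the distinct values of $w_S$, the vectors $(e^{\sigma\cdot\xi^j})_{j=1}^J$ are linearly independent.*

*(b) If $w_S=w_T=\sigma$ with $S\ne T$, then*

$$\sum_{j=1}^J\rho_je^{\sigma\cdot\xi^j}\xi^j=0.\tag{5}$$

*Proof* Fix $t_0\in U$. With the weights and inputs at $t_0$, define

$$K=\{c\in\mathbb R^Q:\ p_c(\xi^j)=0\text{ for all }j\}.$$

Fix $c\in K$ and view it as a direction in the coordinates $a$. The error is constant on the line through $W(t_0)$ in this direction. Hence $c^THc=0$, and so $Hc=0$.

Treating $W$ and $t$ as independent variables, define

$$\Psi(W,t)=\sum_Sc_S\frac{\partial E}{\partial a_S}=\sum_j\rho_j\,p_c(\xi^j).$$

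At $(W(t_0),t_0)$ its gradient in $W$ is $Hc=0$. Since $\Psi(W(t),t)\equiv0$, its gradient in $t$ also vanishes there. All factors $p_c(\xi^j)$ are zero at this point, so the derivatives of $\rho_j$ do not contribute. The gradients in $\xi^j$ and in $w_n$ therefore give

$$\rho_j\nabla_\xi p_c(\xi^j)=0,\qquad \sum_{S\ni n}c_S\sum_j\rho_je^{w_S\cdot\xi^j}\xi^j=0.\tag{6}$$

Now $\partial p_c/\partial\xi_i=p_{c'}$, where $c'_S=(w_S)_i\,c_S$. Since every $\rho_j\ne0$, the first identity in (6) says that $c'\in K$. By induction, all derivatives of $p_c$ vanish at $\xi^1$, so $p_c\equiv0$. Exponentials with distinct exponents are linearly independent functions, and (a) follows.

For (b), take $c_S=1$, $c_T=-1$ and all other entries zero. Apply the second identity in (6) with an index $n$ belonging to exactly one of $S$ and $T$. □

We now regard $w_1,\dots,w_N$ as elements of the rational vector space of analytic maps $U\to\mathbb R^M$, and define $d$, $D$, $D_2$ as in Lemma 2. Let $\mathcal S$ be the set of the $D$ distinct maps $w_S$, and $\mathcal S_2$ the set of the $D_2$ repeated ones.

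Outside a null subset of $U$, distinct members of $\mathcal S$ take distinct values. By Lemma 4(a), the matrix

$$(e_{\sigma j})=\big(e^{\sigma\cdot\xi^j}\big),\qquad \sigma\in\mathcal S,\quad 1\le j\le J,$$

has rank $D$ over $\mathcal M$. By (4) it annihilates $\rho\ne0$, so

$$D\le J-1.\tag{7}$$

**Lemma 5** *We have $D_2\le d$.*

*Proof* Call node $n$ *active* if $w_n\not\equiv0$. We first absorb the factors of the inactive nodes. Put

$$\gamma=\prod_{n\text{ inactive}}(1+\kappa_n),\qquad \tilde\rho_j=\gamma\rho_j,\qquad \alpha_\sigma=\gamma^{-1}\sum_{S:\,w_S=\sigma}a_S,\qquad y_{nj}=e^{w_n\cdot\xi^j}.$$

With $\tilde P_j=\prod_{n\text{ active}}(1+\kappa_ny_{nj})$, we have

$$u_j=\tilde P_j^{-1}\sum_{\sigma\in\mathcal S}\alpha_\sigma e_{\sigma j},\qquad r_j=\tilde\rho_j\tilde P_j.\tag{8}$$

Each $e_{\sigma j}$ is a product of some of the $y_{nj}$. Equations (4) and (5) also hold with $\tilde\rho$ in place of $\rho$.

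Let $F_0\subset\mathcal M$ be the field generated over $\mathbb R$ by all $y_{nj}$, $\tilde\rho_j$, $\alpha_\sigma$ and the components of all $\xi^j$. Obtain $F$ from $F_0$ by adjoining the components of all $w_n$, and the $\kappa_n$ of the active nodes. Choose a maximal subfamily $z_1,\dots,z_\ell$ of the functions $w_n\cdot\xi^j$ that is rationally independent modulo constants.

*Step 1: a lower bound for $F$.* The field $F$ contains the $z_i$ and $e^{z_i}$. By (8), it also contains all $u_j$ and $r_j$. By (1),

$$O^j=g(u_j)-r_j/g'(u_j).$$

Thus the map $t\mapsto(\xi,u,r)$ has a smooth left inverse, and its Jacobian has rank $J(M+1)$. Lemma 1 gives

$$\operatorname{trdeg}F\ge\ell+J(M+1).\tag{9}$$

*Step 2: an upper bound for $F_0$.* Adjoin the generators in the following order.

- The $y_{nj}$ contribute at most $\ell$. Indeed, a positive power of each is a constant times a product of integer powers of the $e^{z_i}$.
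- The $\tilde\rho_j$ contribute at most $J-D$, because (4) gives $D$ independent linear equations over the preceding field.
- The $\alpha_\sigma$ contribute at most $D$.
- The inputs contribute at most $M(J-D_2)$. For each coordinate $i$, (5) gives $D_2$ linear equations for $(\xi_i^j)_{j=1}^J$, with coefficients $\tilde\rho_je_{\sigma j}$, $\sigma\in\mathcal S_2$, in the preceding field. They are independent because the rows of $(e_{\sigma j})$ are independent and every $\tilde\rho_j\ne0$.

Hence $\operatorname{trdeg}F_0\le\ell+J(M+1)-MD_2$. Together with (9), this yields

$$MD_2\le\operatorname{trdeg}(F/F_0).\tag{10}$$

*Step 3: the hidden weights.* It remains to show that $\operatorname{trdeg}(F/F_0)<M(d+1)$. All $w_n$ are rational combinations of $d$ of them, so they contribute at most $Md$. This finishes the proof for the network without biases.

With biases, the equation $\partial E/\partial\kappa_n=0$ says that $\kappa_n$ is a zero of the rational function

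$$\varphi_n(X)=\sum_{j=1}^J\frac{r_ju_j}{X+y_{nj}^{-1}}.$$

By (8), $r_ju_j\in F_0$, so $\varphi_n\in F_0(X)$. If $\varphi_n\ne0$ for every active $n$, the corresponding $\kappa_n$ are algebraic over $F_0$, and the bound $Md$ holds again.

Suppose instead that $\varphi_n=0$ for some active $n$. By Lemma 3 all numerators $r_ju_j$ are nonzero, so each term must share its pole with another term. Therefore the functions $w_n\cdot\xi^1,\dots,w_n\cdot\xi^J$ fall into at most $J/2$ classes of equal functions. Choose one representative index in each class. We obtain $h\ge J/2$ equations

$$w_n\cdot(\xi^i-\xi^{j(i)})=0,$$

where $i$ runs through the other indices and $j(i)$ is the representative of $i$.

The components of these $h$ difference vectors are independent linear forms in $t$. The vectors therefore have rank $\min(h,M)$ over $\mathcal M$. Since $w_n\not\equiv0$, we have $h<M$. Including $w_n$ in the rational basis, we see that $w_1,\dots,w_N$ contribute at most $Md-h$.

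By Lemma 2(a) and (7), there are at most $J-2\le2h-2$ active nodes. Thus

$$\operatorname{trdeg}(F/F_0)\le Md-h+(2h-2)<M(d+1).$$

In all cases (10) gives $D_2\le d$. □

*Proof of Theorem 1* Suppose that (i) fails on a non-null set. Assumption (A1) remains true when $J$ decreases, so we may take $J$ minimal and apply Lemmas 3–5. Lemmas 5 and 2(b) give

$$D+D_2=2^N,\qquad D_2\le N-1.$$

By (7),

$$J\ge D+1\ge2^N-N+2.$$

If $M=1$, choose $t\in U$ at which the inputs are distinct and the members of $\mathcal S$ take distinct values. By Rolle's theorem and induction, the nonzero exponential sum $R(s)=\sum_j\rho_je^{s\xi^j}$ has at most $J-1$ real zeros, counted with multiplicity. By (4) and (5), it has at least $D+D_2=2^N$. Hence $J\ge2^N+1$. Both alternatives in (A1) are contradicted, which proves (i).

For (ii), suppose the inputs are distinct, and choose $w$ such that the numbers $w\cdot\xi^j$ are distinct. Put $w_n=2^{n-1}w$. Then $p_a$ is an arbitrary polynomial of degree less than $Q$ in $e^{w\cdot\xi}$. Since $J\le Q$, interpolation gives a point with $E=0$.

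For fixed inputs, Sard's theorem shows that almost every target vector is a regular value of $W\mapsto(g(u_j))_{j=1}^J$. The exceptional training sets form a countable union of compact sets, so they are null by Fubini's theorem. This proves (ii). □

*Proof of Theorem 2* Part (i) follows the scheme of [16], with analyticity used to allow arbitrary $\eta$ (cf. [18]). Let $\Gamma(W)=W-\eta\nabla E(W)$ in the original coordinates.

If $w_{0,\varnothing}\to\infty$ with the other weights fixed, then $\nabla^2E\to0$. So the analytic function $\det\Gamma'$ is not identically zero. Consequently $\Gamma$ is a local diffeomorphism off a null set, and preimages of null sets under $\Gamma$ are null.

Let $\bar W$ be stationary with $E(\bar W)>0$, and put $A=\Gamma'(\bar W)$. This symmetric matrix has an eigenvalue greater than $1$. Split the weight space as $X_+\oplus X_0$, according to whether the eigenvalues have modulus greater than $1$ or at most $1$. Let $\mu>1$ be the least modulus on $X_+$, and use the norm $\max(\|x_+\|,\|x_0\|)$. Choose a closed ball $B$ about $\bar W$ on which $\Gamma-A$ has Lipschitz constant $\varepsilon<(\mu-1)/2$.

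Suppose the difference $x$ of two points of $B$ satisfies $\|x_+\|>\|x_0\|$. Then the difference $x'$ of their images satisfies

$$\|x'_+\|\ge(\mu-\varepsilon)\|x_+\|>(1+\varepsilon)\|x_+\|\ge\|x'_0\|.$$

By iteration, the two orbits cannot both remain in $B$. Hence the closed set $Z_B$ of points whose orbits remain in $B$ meets each translate of $X_+$ at most once. So $Z_B$ is null.

The interiors of countably many such balls cover all stationary points with positive error. An orbit converging to one of these points starts in some $\Gamma^{-k}(Z_B)$, and the union of these sets is null. Every limit of (2) is stationary, so (i) follows.

For (ii), the segment from $W^k$ to $W^{k+1}$ lies in $\{\|w_0\|\le C_0\}$. Taylor's formula and (A3) give

$$E(W^k)-E(W^{k+1})\ge\frac\eta2\|\nabla E(W^k)\|^2=\frac12\|\nabla E(W^k)\|\,\|W^{k+1}-W^k\|.\tag{11}$$

In particular, equal consecutive errors imply equal consecutive iterates. For an analytic function, a sequence with these two properties either converges or tends to infinity in norm [15, Theorem 3.2]. The bounded subsequence excludes the second case. So $W^k\to W^*$, and $E(W^*)=0$ by (i).

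By Theorem 1(ii), there is $c>0$ with $\|\nabla E\|^2\ge cE$ near $W^*$. For large $k$, (11) then gives

$$E(W^{k+1})\le(1-c\eta/2)E(W^k),\qquad \|W^{k+1}-W^k\|^2\le2\eta E(W^k).$$

Summing the resulting geometric bound on the steps proves the stated rate. □

*Proof of Theorem 3* Index the samples by $j=0,\dots,Q$. For $w=(w_1,\dots,w_N)\in(0,\infty)^N$, define

$$\chi_w(X)=\prod_{S\subseteq[N]}(X-e^{w_S})=\sum_{j=0}^Qc_j(w)X^j,\qquad c_Q=1.$$

Call $w$ *simple* if its $Q$ subset sums are distinct. Simple points form an open dense set.

*Step 1.* We find $\hat u\in\mathbb R^{Q+1}$ such that $c(w)\cdot\hat u$ has a strict local maximum at a simple point $\bar w$, and a larger value at another point $w'$.

Put $s=N+\frac12$. Let $\Omega$ consist of all $w\in\mathbb R^N$ for which every $w_S$ lies strictly on the same side of $s$ as it does at $(1,2,\dots,N)$. On $\Omega$ we have $w_N<s<w_1+w_N$.

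For each $n<N$ there is a set $T\subseteq[N]\setminus\{n,n+1\}$ whose elements add up to $N-n$. Take $T=\{1,n-1\}$ if $N=2n$, $T=\{2,n-1\}$ if $N=2n+1$, and $T=\{N-n\}$ otherwise. This uses $N\ge8$. On $\Omega$ we then have $w_T+w_n<s<w_T+w_{n+1}$. Therefore

$$0<w_1<\dots<w_N<s\quad\text{on }\Omega.\tag{12}$$

The function $|\chi_w(e^s)|$ is positive on the bounded convex set $\Omega$ and vanishes on its boundary. Its logarithm has negative definite Hessian, because $x\mapsto\log|e^s-e^x|$ has negative second derivative. It therefore has a nondegenerate maximum $\bar w\in\Omega$.

On $\Omega$ this function equals $c(w)\cdot\hat u$, with $\hat u=\pm(e^{sj})_{j=0}^Q$. Let $w_2,\dots,w_N\to\infty$, with $w_1$ fixed on either side of $s$. This shows that $\chi_w(e^s)$ takes arbitrarily large values of both signs, and provides $w'$.

To make $\bar w$ simple, we check that $c$ is an immersion there. If its derivative in a direction $v$ vanishes, so does that of every power sum

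$$\sum_Se^{mw_S}=\prod_n(1+e^{mw_n}),\qquad m=1,2,\dots$$

Thus $\sum_nv_ng(m\bar w_n)=0$ for all $m$. Letting $m\to\infty$ gives $\sum_nv_n=0$, and hence $\sum_nv_n/(1+e^{m\bar w_n})=0$. By (12) these terms decay at distinct rates, so $v=0$.

By the implicit function theorem, small changes of $\hat u$ now move the nondegenerate maximum over a whole neighbourhood of $\bar w$. We can therefore make it simple while keeping the larger value at $w'$.

*Step 2.* Take the inputs $\xi^j=j-L$, and put

$$\nu_j(w)=c_j(w)\frac{P(\xi^j)}{P(\xi^Q)},\qquad G(w)=\nu(w)\cdot\hat u.$$

By (3), the vector $u(a,w)=(u_j)_{j=0}^Q$ satisfies

$$\nu(w)\cdot u(a,w)=P(\xi^Q)^{-1}\sum_Sa_Se^{-Lw_S}\chi_w(e^{w_S})=0.\tag{13}$$

For simple $w$, the Vandermonde determinant shows that $a\mapsto u(a,w)$ is a bijection onto the hyperplane $\nu(w)^\perp$.

As $L\to\infty$, $\nu\to c$ uniformly on compact subsets of $(0,\infty)^N$. Choose a small closed ball $B$ of simple points about $\bar w$, and then a large $L$. We obtain $\max_{\partial B}G<\max_BG<G(w')$. Since $\nu_Q=1$, changing $\hat u_Q$ adds a constant to $G$. So we may assume

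$$\max_{\partial B}G<\max_BG=0<G(w').\tag{14}$$

*Step 3.* For $\varepsilon\ge0$, let $t_\varepsilon$ have these inputs, and targets $g(\hat u_j)$ for $j<Q$ and $g(\hat u_Q-\varepsilon)$ for $j=Q$. A simple $w$ admits an exact fit precisely when $G(w)=\varepsilon$.

For $t_0$, the zeros of $E$ with $w\in B$ form, by (14), a nonempty compact subset of the interior of $\mathbb R^Q\times B$. Choose a compact set $\mathcal K=\{\|a\|\le C\}\times B$ containing them in its interior. Then

$$\min_{\mathcal K}E<\min_{\partial\mathcal K}E$$

for all training sets near $t_0$. For small $\varepsilon>0$, (14) also gives $\min_{\mathcal K}E>0$ at $t_\varepsilon$, and hence near $t_\varepsilon$. All training sets near $t_\varepsilon$ therefore have a local minimum with positive error.

Finally, consider the segment from a zero of $G$ in $B$ to $w'$. It contains finitely many non-simple points, and finitely many points where the derivative $\partial G$ along the segment vanishes. So we may choose the small $\varepsilon>0$ such that $G(w'')=\varepsilon$ at a simple point $w''$ with $\partial G(w'')\ne0$.

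There is then an exact fit $(a'',w'')$ of $t_\varepsilon$. At this point the derivatives of $u$ in $a$ span $\nu^\perp$, and differentiating (13) gives $\nu\cdot\partial u=-\partial G\ne0$. Thus $u$ is a submersion there. By the implicit function theorem, every training set near $t_\varepsilon$ also has an exact fit. □

## References

1. Zhang C, Wu W, Xiong Y (2007) Convergence analysis of batch gradient algorithm for three classes of Sigma-Pi neural networks. Neural Process Lett 26:177–189
2. Fukumizu K, Amari S (2000) Local minima and plateaus in hierarchical structures of multilayer perceptrons. Neural Networks 13:317–327
3. Petzka H, Sminchisescu C (2018) Non-attracting regions of local minima in deep and wide neural networks. arXiv:1812.06486
4. Yu XH, Chen GA (1995) On the local minima free condition of backpropagation learning. IEEE Trans Neural Networks 6:1300–1303
5. Ding T, Li D, Sun R (2019) Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413
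6. Nguyen Q, Hein M (2017) The loss surface of deep and wide neural networks. arXiv:1704.08045
7. Wang Y (2026) Convergence of gradient descent for general neural network architectures beyond the NTK regime. arXiv:2606.23364
8. Venturi L, Bandeira AS, Bruna J (2019) Spurious valleys in one-hidden-layer neural network optimization landscapes. J Mach Learn Res 20(133):1–34
9. Soltanolkotabi M, Javanmard A, Lee JD (2019) Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. IEEE Trans Inf Theory 65:742–769
10. Soudry D, Carmon Y (2016) No bad local minima: data independent training error guarantees for multilayer neural networks. arXiv:1605.08361
11. Liang S, Sun R, Lee JD, Srikant R (2018) Adding one neuron can eliminate all bad local minima. Adv Neural Inf Process Syst 31
12. Furman Z, Wäldchen S, Bei Y, Hodgkinson L (2026) Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057
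13. Boumal N, Voroninski V, Bandeira AS (2016) The non-convex Burer–Monteiro approach works on smooth semidefinite programs. Adv Neural Inf Process Syst 29
14. Ax J (1971) On Schanuel's conjectures. Ann of Math 93:252–268
15. Absil PA, Mahony R, Andrews B (2005) Convergence of the iterates of descent methods for analytic cost functions. SIAM J Optim 16:531–547
16. Lee JD, Simchowitz M, Jordan MI, Recht B (2016) Gradient descent only converges to minimizers. Proceedings of the Conference on Learning Theory, pp 1246–1257
17. Bierstone E, Milman PD (1988) Semianalytic and subanalytic sets. Publ Math IHÉS 67:5–42
18. Crăciun A, Ghoshdastidar D (2025) Non-singularity of the gradient descent map for neural networks with piecewise analytic activations. arXiv:2510.24466
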